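\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{claim}{Claim}

\newcommand{\BF}[1]{{\bf\boldmath{#1}\unboldmath}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\spn}[1]{\langle #1 \rangle}

\title{On the asymptotic number of values of the entropy\\ of undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The entropy, or asymptotic guessing number, of a graph measures how many fixed points a finite dynamical system on that graph can have. Gadouleau proved that the entropies of undirected graphs take $O(2^{6k^2})$ values in $[0,k]$. We determine the correct exponent: the number of these values is $2^{(1+o(1))k^2}$ as $k \to \infty$. The lower bound already holds for the rational values in $[k-1,k]$ which are attained by linear systems.
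\end{abstract}

\section{Introduction}

\subsection{Fixed points, network coding and entropy}

A \BF{finite dynamical system} is a map $f : [q]^n \to [q]^n$, where $[q] = \{0, \dots, q-1\}$. It is a system on the graph $G$ if each local function $f_v$ only reads the states of the neighbours of $v$. The largest number of fixed points of a system on $G$, measured on a logarithmic scale and optimised over the alphabet, is the \BF{entropy} $H(G)$. This quantity comes from the work of Riis \cite{Rii07, Rii07a}, who showed that the solvability of a network coding instance can be expressed as a question on the fixed points of systems on a digraph. It is also studied as the storage capacity of a graph, in connection with index coding \cite{MMV17}.

For undirected graphs, fractional clique covers give a lower bound on the entropy, which is exact for perfect graphs, odd cycles and their complements \cite{CM11}. Shannon's inequalities give an upper bound \cite{Rii07a}. Neither bound is exact in general \cite{BCDRV14}.

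\subsection{The set of values of the entropy}

Let $\cH$ be the set of entropies of finite undirected graphs. Gadouleau \cite{Gad18} proved that $\cH \cap [0,k]$ is finite, with $O(2^{6k^2})$ elements, and he listed its elements for $k=4$. His proof removes independent sets whose neighbourhoods can be matched into them, until only $O(k)$ vertices remain. Haviv \cite{Hav25} used this operation, known as crown reduction, to obtain linear kernels for storage capacity. Martin and Rombach \cite{MR20} studied extremal problems for graphs of bounded guessing number. A reduction in the style of Nemhauser and Trotter \cite{NT75} leaves at most $2k$ vertices, but counting all graphs of that order gives the exponent $2k^2$.

In the other direction, values of the entropy come from graphs for which the fractional clique cover bound is exact. Fractional chromatic numbers can have large denominators \cite{Fis95, XZ26}. However, by Cramer's rule and Hadamard's inequality, they take only $2^{O(k \log k)}$ values on graphs with $O(k)$ vertices. We are not aware of any earlier lower bound of the form $2^{\Omega(k^2)}$ on the number of entropies.

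In this paper, we prove that
$$
	|\cH \cap [0,k]| = 2^{(1+o(1))k^2}.
$$
The exponent is that of the number of bipartite graphs on $k+k$ vertices, and this is no coincidence. For $2^{(1-o(1))m^2}$ bipartite graphs on $m+m$ vertices, we show how to add a polylogarithmic number of vertices so that the whole adjacency matrix can be read off the fractional part of the entropy. Conversely, we show that a stronger reduction than crown reduction leaves only $2^{(1+o(1))k^2}$ graphs.

Our proofs use several known ideas. Counting graphs through regular partitions goes back to Erd\H{o}s, Frankl and R\"odl \cite{EFR86}. Forcing relations between subspaces by orthogonality alone is the method of Kochen and Specker \cite{KS67}. Representing an isomorphism by a diagonal subspace is a standard device of von Staudt constructions, and it has been used for entropies in \cite{KY22}. The propagation of small errors through Shannon's inequalities also appears in the undecidability results of Chen \cite{Che26}, which include one for index coding on digraphs.

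\subsection{Outline}

Section \ref{sec:background} collects the definitions and the known tools. Section \ref{sec:results} states the main theorem, and then proves the upper bound and the lower bound. The two proofs are independent of each other.

\section{Background} \label{sec:background}

All graphs $G = (V,E(G))$ are finite and simple, and $n = |V|$. Allowing loops would not change $\cH$ \cite{Gad18}. For $J \subseteq V$, we let $N(J)$ be the set of neighbours of vertices in $J$, and $N[J] = J \cup N(J)$. The \BF{entropy} of $G$ is
$$
	H(G) := \sup_{q \ge 2} \max_f \log_q |\Fix(f)|,
$$
where $f : [q]^V \to [q]^V$ ranges over the systems on $G$. A system is \BF{linear} if its alphabet is a vector space over a finite field and $f$ is a linear map.

The entropy is monotone under taking subgraphs and additive over disjoint unions, with $H(K_1) = 0$ and $H(K_2) = 1$. Let $\pi^*(G)$ be the \BF{fractional clique cover number}, i.e.\ the least total weight of a non-negative weighting of the cliques which gives weight at least one to each vertex. For every $X \subseteq V$ we have (see \cite{CM11, Gad18})
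\begin{equation} \label{eq:basic}
	n - \pi^*(G) \le H(G) \le H(G - X) + |X|.
\end{equation}

We shall use the Shannon bound of \cite{Rii07a} in a dual form, close to the linear programmes for index coding in \cite{BKL13}. We write $XY$ for $X \cup Y$. For a set function $r$ on $V$, let
$$
	r(X \mid Y) := r(XY) - r(Y), \qquad I(X;Y \mid Z) := r(X \mid Z) - r(X \mid YZ).
$$
We say that $r$ is \BF{admissible} for $G$ if it is monotone and submodular, $r(\emptyset) = 0$, and $r(v \mid T) = 1$ whenever $T \subseteq V \setminus N[v]$. Then $I$ is non-negative and obeys the usual chain rule. The restriction of $r$ to an induced subgraph is again admissible.

\begin{lemma} \label{lem:shannon}
If $r(V) \ge b$ for every admissible $r$, then $H(G) \le n - b$.
\end{lemma}

\begin{proof}
Let $x$ be a uniformly random fixed point of a system $f$ on $G$, and let $\phi(X)$ be the entropy of $(x_v)_{v \in X}$ in base $q$. The function $r(X) = |X| + \phi(V \setminus X) - \phi(V)$ is submodular. For $v \notin T$ we have $r(v \mid T) = 1 - \phi(v \mid V \setminus Tv)$. This is non-negative, and it equals one if $T$ contains no neighbour of $v$. Thus $r$ is admissible, and $r(V) = n - \log_q |\Fix(f)|$.
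\end{proof}

Our linear systems come from subspace representations, as in the Haemers bound \cite{Hae79, BBJK11} and the projective rank \cite{MR16}. A \BF{configuration} is a finite family $V$ of subspaces of a real Euclidean space, all of the same dimension $d \ge 1$. Repetitions are allowed. The \BF{size} of a subspace $U$ is $\|U\| := \dim U / d$. For $X \subseteq V$, we write $\spn{X}$ for the span of its members and $\|X\|$ for the size of $\spn{X}$. The \BF{graph of the configuration} has vertex set $V$, two members being adjacent if they are not orthogonal.

\begin{lemma} \label{lem:linear}
If $G$ is the graph of a configuration $V$, then $H(G) \ge n - \|V\|$, and this bound is achieved by a linear system.
\end{lemma}

\begin{proof}
Choose an orthonormal basis of each member, and let $\Lambda$ be the Gram matrix of these $nd$ vectors. Its diagonal blocks are identity matrices, its blocks indexed by non-edges vanish, and its rank is $d\|V\|$. The entries of $\Lambda$ generate a finitely generated ring, whose quotient by a maximal ideal is a finite field $\mathbb{F}$. Vanishing minors still vanish in $\mathbb{F}$. Hence $x \mapsto x - \Lambda x$ is a system on $G$, over the alphabet $\mathbb{F}^d$, with at least $|\mathbb{F}|^{d(n - \|V\|)}$ fixed points.
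\end{proof}

A \BF{frame} is a set of pairwise orthogonal members of a configuration. Adding the members of a frame one at a time, we see that for every admissible $r$,
\begin{equation} \label{eq:frame}
	r(XY) = |X| + r(Y) \qquad \text{if $X$ is a frame and } \spn{X} \perp \spn{Y}.
\end{equation}

We finally recall three facts from extremal graph theory; see \cite{KS96} for the first two. A pair $(X,Y)$ of disjoint vertex sets is \BF{$\gamma$-regular} if its edge density changes by at most $\gamma$ whenever $X$ and $Y$ are replaced by subsets of relative size at least $\gamma$.
\begin{itemize}
	\item \emph{Regularity lemma.} For every $\gamma > 0$ there is $T$ such that every large graph has a partition $V_0, \dots, V_t$ with $1/\gamma \le t \le T$, $|V_0| \le \gamma n$ and $|V_1| = \dots = |V_t|$, in which all but $\gamma t^2$ of the pairs $(V_i,V_j)$, $1 \le i < j \le t$, are $\gamma$-regular.
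	\item \emph{Embedding lemma.} For all $s$ and $\epsilon > 0$ there is $\gamma' > 0$ such that any family of at most $s$ large disjoint sets of equal size, pairwise $\gamma'$-regular with density at least $\epsilon/2$, contains a clique with one vertex in each set.
	\item \emph{Weighted Mantel theorem} \cite{MS65}. If the vertices of a triangle-free graph have non-negative masses $x_v$, then the sum of $x_u x_v$ over all ordered pairs of adjacent vertices is at most $\frac12 (\sum_v x_v)^2$.
\end{itemize}

\section{Main results} \label{sec:results}

\begin{theorem} \label{th:main}
As the integer $k$ tends to infinity,
$$
	|\cH \cap [0,k]| = 2^{(1+o(1))k^2}.
$$
Moreover, $2^{(1-o(1))k^2}$ of these values are rational, belong to $[k-1,k]$, and are attained by linear systems.
\end{theorem}

\subsection{The upper bound}

We say that $G$ is \BF{reduced} if there is no nonempty independent set $J$ such that $\pi^*(G[N[J]]) \le |J|$. The reduction in \cite{Gad18} is the case where $N[J]$ is covered by $|J|$ edges and vertices.

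\begin{lemma} \label{lem:reduce}
Every element of $\cH$ is the sum of a non-negative integer and the entropy of a reduced graph, possibly with no vertices.
\end{lemma}

\begin{proof}
Suppose that $J$ shows that $G$ is not reduced. The vertices of $J$ are isolated in $G - N(J)$, so \eqref{eq:basic} gives $H(G) \le |N(J)| + H(G - N[J])$. It also gives $H(G[N[J]]) \ge |N(J)|$, so that equality holds. The result follows by induction on $n$.
\end{proof}

Let $\cK$ be a family of nonempty cliques of $G$ which contains all vertices, all edges, and all nonempty subsets of its members. A \BF{weighting} is a map $w : \cK \to \R_{\ge 0}$, and its \BF{load} at $v$ is $\sum_{K \ni v} w(K)$. It is \BF{exact} if all its loads equal one. A \BF{packing} is a map $y : V \to [0,1]$ such that $y(K) := \sum_{v \in K} y(v) \le 1$ for all $K \in \cK$. The set where a packing equals one is independent, and the packing vanishes on the neighbourhood of that set.

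Linear programming duality provides an exact weighting whose cliques are tight for some packing. In a reduced graph, we can also avoid the vertices of value one, at the price of using several packings.

\begin{lemma} \label{lem:levels}
Let $G$ be reduced and $n \ge 1$. There are packings $y_1, \dots, y_p$ and weightings $w_1, \dots, w_p$ such that, with $J_t := \{v : y_t(v) = 1\}$,
\begin{enumerate}
	\item[(a)] $J_1 \supseteq J_2 \supseteq \dots \supseteq J_p = \emptyset$;
	\item[(b)] $w_1 + \dots + w_p$ is exact;
	\item[(c)] if $w_t(K) > 0$, then $y_t(K) = 1$, $K$ avoids $J_t$, and $K$ meets $J_{t-1}$ when $t \ge 2$.
\end{enumerate}
\end{lemma}

\begin{proof}
At stage $t$ we have packings $y_1, \dots, y_t$ with $J_1 \supseteq \dots \supseteq J_t$, weightings $w_1, \dots, w_{t-1}$ satisfying (c), and a weighting $w'$ with the following properties. The sum $w_1 + \dots + w_{t-1} + w'$ is exact, and every $K$ in the support of $w'$ satisfies $y_t(K) = 1$ and meets $J_{t-1}$ when $t \ge 2$. To start, take a fractional cover $w'$ by members of $\cK$ of least total weight. It can be chosen exact, since $\cK$ is closed under subsets. Let $y_1$ be an optimal dual solution and apply complementary slackness.

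At stage $t$, write $w' = w_t + w''$, where $w_t$ is the part of $w'$ on the cliques avoiding $J := J_t$. If $J$ is empty, we stop. Otherwise, $w''$ has load one at each vertex of $J$, because the cliques used by $w_1, \dots, w_t$ avoid $J$. Consider all weightings which are supported on cliques meeting $J$ and have load one throughout $J$. Each has total weight $|J|$ and only uses cliques inside $N[J]$. Their load vectors on $N(J)$ form a polytope $\Pi$, which is down-closed in the non-negative orthant.

Let $x''$ be the load vector of $w''$. Choose $x \in \Pi$ with $x'' \le x \le \mathbf{1}$ and with the largest sum of coordinates, and let $\tilde w$ be a weighting which realises it. We replace $w''$ by $\tilde w$. To restore exactness, we reduce the load of $w_1 + \dots + w_t$ at each $v \in N(J)$ by $x_v - x''_v \le 1 - x''_v$, by moving weight from cliques $K \ni v$ to $K \setminus \{v\}$ within each $w_i$. This preserves (c), since $y_i(v) = 0$ for all $i \le t$.

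Since $G$ is reduced, $x_c < 1$ for some $c \in N(J)$. By the choice of $x$, increasing $x_c$ takes us out of $\Pi$. Hence some linear functional $z$ with $z_c > 0$ attains its maximum over $\Pi$ at $x$. As $\Pi$ is down-closed and $x \ge 0$, this remains true when the negative coefficients of $z$ are replaced by zero. We may thus assume that $z \ge 0$ and, after scaling, that $z(N(J)) < 1$. For $b \in J$, let
$$
	\zeta_b := \max \{ z(K \setminus \{b\}) : b \in K \in \cK \}.
$$
The maximum of $z$ over $\Pi$ is $\sum_{b \in J} \zeta_b$, so every clique $K \ni b$ in the support of $\tilde w$ satisfies $z(K \setminus \{b\}) = \zeta_b$. Define $y_{t+1}$ to be $1 - \zeta_b$ at $b \in J$, to be $z$ on $N(J)$, and to be zero elsewhere. This is a packing, and $y_{t+1}(K) = 1$ on the support of $\tilde w$. We have $J_{t+1} \subseteq J$, and the neighbours of $c$ in $J$ do not belong to $J_{t+1}$. We have reached stage $t+1$, with $w' = \tilde w$ and a smaller set $J_{t+1}$, so the process ends.
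\end{proof}

\begin{lemma} \label{lem:containers}
Let $s \ge 3$ and $0 < \epsilon < 1$. There are constants $n_0$ and $c_1$ such that for every $n \ge n_0$ there is a family of at most $c_1^n$ graphs on $[n]$ with the following property. For every graph $G$ on $[n]$, some member $\Gamma$ of the family satisfies:
\begin{enumerate}
	\item[(a)] at most $\epsilon n^2$ edges of $G$ are not in $\Gamma$;
	\item[(b)] for every $y : [n] \to \R$ there is a set $D_y$ of at most $\epsilon n$ vertices such that, for every clique $K$ of $\Gamma - D_y$ with $2 \le |K| \le s$, some clique $K'$ of $G \cap \Gamma$ has $|K'| = |K|$ and $y(K') \ge y(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a regular partition of $G$, with $\gamma$ small in terms of $s$ and $\epsilon$. Let $\Gamma$ contain all edges between $V_i$ and $V_j$, for $1 \le i < j$, whenever this pair is $\gamma$-regular with density at least $\epsilon$, and no other edges. The number of parts is bounded, so there are at most $c_1^n$ possibilities for $\Gamma$. At most $(3\gamma + \epsilon/2) n^2$ edges of $G$ are lost, which gives (a).

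Let $D_i$ consist of $\lfloor \epsilon |V_i| \rfloor$ vertices of $V_i$ with the largest values of $y$, and let $D_y = \bigcup_{i \ge 1} D_i$. The vertices of $K$ lie in distinct parts $V_i$. The corresponding sets $D_i$ are pairwise $(2\gamma/\epsilon)$-regular in $G$, with density at least $\epsilon/2$. The embedding lemma gives a clique $K'$ with one vertex in each of them, and this clique is as required.
\end{proof}

\begin{lemma} \label{lem:edges}
Let $s \ge 3$ and $\epsilon = s^{-5}$. Let $G$ be a reduced graph with $n \ge n_0$ and $H(G) \le k$, and let $\Gamma$ be given by Lemma \ref{lem:containers}. Then $n \le 2k$, and $\Gamma$ has at most $(1 + 10/s) k^2$ edges.
\end{lemma}

\begin{proof}
Let $\cK$ consist of the vertices and edges of $G$ and the cliques of $G \cap \Gamma$ with at most $s$ vertices. Apply Lemma \ref{lem:levels} and put $w = w_1 + \dots + w_p$. A \BF{block} of \BF{level} $t$ is a clique with $w_t(K) > 0$. By (a) and (c) of that lemma, each block has a single level $t$, and it has at least two vertices with $y_t > 0$. By \eqref{eq:basic},
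\begin{equation} \label{eq:cost}
	\sum_K w(K) \le \sum_K w(K)(|K|-1) = n - \sum_K w(K) \le H(G) \le k.
\end{equation}
In particular, $n \le 2k$.

Call a level \emph{large} if its blocks have total weight at least $k/s^3$, and \emph{small} otherwise. There are at most $s^3$ large levels. Define
$$
	y_0(v) := |\{t : v \in J_t\}| - |\{t : v \in N(J_t)\}|,
$$
so that $y_0(u) + y_0(v) \le 0$ for every edge $uv$ of $G$. Let $D$ be the union of $D_{y_0}$ and of the sets $D_{y_t}$ for the large levels $t$. Then $|D| \le 4k/s^2$. In $\Gamma - D$, every edge $uv$ has $y_0(u) + y_0(v) \le 0$, and every clique $K$ with at most $s$ vertices has $y_t(K) \le 1$ for each large level $t$.

Let $e(K,K')$ count the pairs in $K \times K'$ which are adjacent in $\Gamma$. As $w$ is exact,
$$
	2|E(\Gamma)| = \sum_{K,K'} w(K) w(K') e(K,K').
$$
The blocks meeting $D$ have total weight at most $|D|$, so the terms involving them contribute at most $2|D|sn \le 16k^2/s$. The terms where $K$ and $K'$ have the same small level contribute at most $s^2 \cdot (k/s^3) \cdot k = k^2/s$. For the remaining terms, we compare $e(K,K')$ with $2(|K|-1)(|K'|-1)$. If two pairs in $K \times K'$ are non-adjacent, a pair $(v,v)$ counting as such, then
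\begin{equation} \label{eq:two}
	e(K,K') \le |K||K'| - 2 \le 2(|K|-1)(|K'|-1),
\end{equation}
the second inequality being $(|K|-2)(|K'|-2) \ge 0$. Up to exchanging $K$ and $K'$, there are five cases.
\begin{enumerate}
	\item $K$ has level $i$ and $K'$ has level $j > i$. Then $K'$ contains a vertex $b \in J_i$, and $y_0(b) \ge i$. Any $v \in K$ with $y_i(v) > 0$ lies outside $N(J_i)$, so $y_0(v) \ge 1 - i$ and $v$ is not adjacent to $b$. Hence \eqref{eq:two} holds.

	\item The blocks have the same large level and $|K'| = s$. Then $e(K,K') \le s|K| \le \frac{2s}{s-1}(|K|-1)(|K'|-1)$.

	\item The blocks have the same large level $t$ and $3 \le |K'| < s$. Then $K'$ is a clique of $\Gamma - D$ with $y_t(K') = 1$. No vertex $v \in K$ with $y_t(v) > 0$ can be adjacent to all of $K'$, so \eqref{eq:two} holds.

	\item The blocks have the same large level $t$ and two vertices each, and the maximum of $y_t$ is larger on $K$ than on $K'$. The vertex of $K$ where it is attained is adjacent to neither vertex of $K'$, so \eqref{eq:two} holds.

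	\item The blocks have the same large level $t$ and two vertices each, and $y_t$ takes the values $\theta$ and $1 - \theta$ on both, where $0 < \theta \le 1/2$. Consider all the blocks avoiding $D$ with these values of $t$ and $\theta$, and let $W$ be their total weight. We show that the pairs of such blocks contribute at most $2W^2$, so that the bound in \eqref{eq:two} holds on average. Give each vertex a mass equal to its load from these blocks. The contribution is the sum of the products of masses over ordered pairs of adjacent vertices.

	If $\theta = 1/2$, the vertices of these blocks span no triangle and have total mass $2W$, so the weighted Mantel theorem applies. If $\theta < 1/2$, they form two sets $L$ and $U$ of mass $W$ each, on which $y_t$ equals $\theta$ and $1 - \theta$ respectively. The set $U$ is independent, and so is the neighbourhood in $L$ of any vertex of $U$. If $x$ is the largest mass of such a neighbourhood, the contribution is at most $2Wx + W^2 - x^2 \le 2W^2$.
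\end{enumerate}
Adding up and using \eqref{eq:cost}, we obtain $2|E(\Gamma)| \le \frac{2s}{s-1} k^2 + 17k^2/s \le 2(1 + 10/s)k^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}]
Fix $s \ge 3$ and let $\epsilon = s^{-5}$. A reduced graph with $n \ge n_0$ and entropy at most $k$ is specified by $n \le 2k$, the graph $\Gamma$, a subgraph of $\Gamma$, and at most $4\epsilon k^2$ further edges. If $h_2$ denotes the binary entropy function, there are at most
$$
	2k \cdot c_1^{2k} \cdot 2^{(1 + 10/s)k^2} \cdot 2^{4 h_2(\epsilon) k^2}
$$
such graphs. The number of graphs with $n < n_0$ is bounded, and by Lemma \ref{lem:reduce} each reduced graph accounts for at most $k+1$ elements of $\cH \cap [0,k]$. Therefore
$$
	\limsup_{k \to \infty} k^{-2} \log_2 |\cH \cap [0,k]| \le 1 + 10/s + 4h_2(s^{-5}),
$$
and we let $s$ tend to infinity.
\end{proof}

\subsection{The lower bound}

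We first show that it is enough to control the value of $r$ on one subset of a configuration, up to a large multiple of the amount by which $r$ exceeds the size of the whole configuration. A few additional vertices turn such an estimate into an exact value of the entropy.

\begin{lemma} \label{lem:exact}
Let $M$ be a configuration, let $S \subseteq M$ satisfy $\|S\| = \|M\| - \varepsilon$ with $0 \le \varepsilon \le 1$, and let $t \ge 1$. Suppose that every admissible $r$ satisfies
$$
	r(S) \ge \|S\| - (2^t - 1) \big( r(M) - \|M\| \big).
$$
Then some graph has entropy $|M| - \|M\| + 4t - 1 + 2^{-t} \varepsilon$, attained by a linear system.
\end{lemma}

\begin{proof}
Tensoring all members with $\R^2$ changes neither the graph nor the sizes. We may thus split $\spn{M} \ominus \spn{S}$ into orthogonal subspaces $T_1$ and $T_2$ of size $\varepsilon/2$, where $\ominus$ denotes the orthogonal complement. Enlarge the space by three subspaces $e_0, e_1, e_2$ of size one, orthogonal to each other and to $\spn{M}$. Choose $T'_i \subseteq e_i$ of size $\varepsilon/2$, and for $i = 1,2$ let
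$$
	x_i = T_i \oplus (e_i \ominus T'_i), \qquad y_i = T'_i \oplus (e_0 \ominus T'_0).
$$
Put $S' = M \cup \{e_1, e_2, x_1, x_2, y_1, y_2\}$ and $M' = S' \cup \{e_0\}$. Then $\|M'\| = \|M\| + 3$ and $\|S'\| = \|M'\| - \varepsilon/2$.

The frame $\{y_1, e_2\}$ is orthogonal to $M \cup \{x_1\}$, the frame $\{y_2, e_1\}$ is orthogonal to $M \cup \{x_2\}$, and the frame $\{x_1, x_2\}$ is orthogonal to $S$. By \eqref{eq:frame} and submodularity, any $r$ admissible on $S'$ satisfies
$$
	2r(S') \ge 4 + r(Mx_1) + r(Mx_2) \ge 4 + r(M) + r(Mx_1x_2) \ge 6 + r(M) + r(S).
$$
Likewise, any $r$ admissible on $M'$ satisfies $r(M') \ge 3 + r(M)$.

Perform this operation $t$ times, and let $S_t$ be the last set $S'$. It has $|M| + 7t - 1$ members and $\|S_t\| = \|M\| + 3t - 2^{-t}\varepsilon$. By induction and then by the hypothesis, any $r$ admissible on $S_t$ satisfies
$$
	r(S_t) \ge 3t + (1 - 2^{-t}) r(M) + 2^{-t} r(S) \ge \|S_t\|.
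$$
By Lemmas \ref{lem:shannon} and \ref{lem:linear}, the graph of $S_t$ has entropy $|S_t| - \|S_t\|$.
\end{proof}

From now on, $m$ is a large integer of the form $m = m_0 2^{\ell_0}$ with $1 \le m_0 \le \ell_0$. We set
$$
	\ell = \lceil \log_2 m \rceil, \qquad N = 4^\ell, \qquad h = 2^8 m_0^2.
$$
Thus $h = O(\log^2 m)$, and we assume $h \le m$. We identify $i \in [2^\ell]$ with its binary digits $i_0, \dots, i_{\ell-1}$, and a pair $(i,j) \in [2^\ell]^2$ with $i + 2^\ell j \in [N] = \Z_N$. A set $F \subseteq [m]^2$ is \BF{balanced} if it contains exactly half of each row, of each column, and of each \BF{digit rectangle} $\{(i,j) \in [m]^2 : i_t = a,\ j_{t'} = b\}$.

\begin{lemma} \label{lem:balanced}
There are at least $2^{m^2 - O(m \log m)}$ balanced sets.
\end{lemma}

\begin{proof}
Classify the subsets of $[m/2]^2$ of cardinality $m^2/8$ by the sizes of their intersections with the rows, columns and digit rectangles of $[m/2]^2$. There are $2^{O(m \log m)}$ classes, so one class has at least $2^{m^2/4 - O(m \log m)}$ members. Take any four members $W_{00}, W_{01}, W_{10}, W_{11}$ of this class. Put $(2i + a, 2j + b)$ in $F$ if $a = b$ and $(i,j) \in W_{ab}$, or if $a \ne b$ and $(i,j) \notin W_{ab}$.

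A digit rectangle with $t = t' = 0$ is one of the four copies of $[m/2]^2$, and $F$ contains half of it. Any other row, column or digit rectangle consists of two or four copies of one subset of $[m/2]^2$, which all the $W_{ab}$ meet in the same number of points. Half of these copies have $a \ne b$. Hence $F$ is balanced, and it determines the four sets.
\end{proof}

The next lemma is the core of the construction.

\begin{lemma} \label{lem:table}
There is an absolute constant $c_0$ such that the following holds for all large $m$ as above and all balanced $F$. There are a configuration $M$ and a set $S \subseteq M$ with
$$
	|M| = 2m + O(\log^{10} m), \qquad \|M\| = m + 38h, \qquad \|M\| - \|S\| = \frac{h}{4N} \cdot \frac{\sum_{a \in F} 2^a}{2^N - 1},
$$
such that every admissible $r$ satisfies $\delta := r(M) - \|M\| \ge 0$ and $r(S) \ge \|S\| - m^{c_0} \delta$.
\end{lemma}

\begin{proof}
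The proof has four steps. The first encodes $F$ in a probability space with $O(\log m)$ binary coordinates. The second builds $M$ from that space, with $F$ as the adjacency relation between two frames. The third shows that any admissible $r$ defines a measure which approximately obeys the same constraints as the probability space. The fourth solves these constraints.

\medskip
\noindent\emph{Step 1: the probability space.}
Let $\chi : \Z_N \to \{0,1\}$ be the indicator of $F$, and let
\begin{equation} \label{eq:theta}
	\theta_a := \frac{1}{2^N - 1} \sum_{t=0}^{N-1} 2^t \chi(a+t) \in [0,1], \qquad \text{so that} \qquad \theta_{a+1} = \frac{\theta_a + \chi(a)}{2}.
\end{equation}
Let $s$ be uniform on $\Z_N$, let $u$ be a bit with $\Pr(u = 1 \mid s) = \theta_s$, and let $c$ be an independent fair bit. Put $s' = s+1$ and $c' = 1-c$. Put $u' = u$ if $c = 0$ and $u' = \chi(s)$ if $c = 1$. Let $o$ be the indicator of the event $\{s = 0, u = 1\}$. Finally, let $w = (\bi,\bj)$ equal $s$ if $s \in F$, and be a fresh uniform element of $F$ otherwise. Then $w$ is uniform on $F$, and $\bi$ and $\bj$ are uniform on $[m]$.

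By \eqref{eq:theta}, $(s,u)$ has the same law as $(s',u')$. Also, $(s,u,c)$ has the same law as $(s,u,c')$. The following \BF{local rules} always hold, where subscripts denote binary digits:
\begin{itemize}
	\item $s'_0 \ne s_0$, and for each $t < 2\ell - 1$, $s'_{t+1} \ne s_{t+1}$ if and only if $(s_t, s'_t) = (1,0)$;
	\item $c' \ne c$;
	\item if $u' = 1$ and $c = 0$, then $u = 1$;
	\item for each $t$, if $u' = c = 1$, then $w_t = s_t$;
	\item for each $t$, if $o = 1$, then $u = 1$ and $s_t = 0$.
\end{itemize}
Each rule involves at most four bits, at most one of which is a digit of $w$. The rules in the first item together say that $s' = s+1$.

We need to work with events whose probabilities have small denominators. We therefore replace each bit $x$ of $s, s', u, u', c, c', o$ by three \BF{shares} $x^1, x^2, x^3$, where $x^1, x^2$ are fresh fair bits and $x^1 + x^2 + x^3 = x \pmod 2$. The shares and the $2\ell$ digits of $w$ are the \BF{coordinates} of a random vector $\xi \in \{0,1\}^L$, where $L = O(\log m)$. All probabilities are rational, so we may define $\xi$ on a finite set $\Omega$ with the uniform measure and with $|\Omega| = hd$ for some integer $d$.

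A \BF{literal} is an event $\{\xi_t = b\}$. A set of at most eight coordinates is \BF{good} if every event determined by it has probability in $\frac1h \Z$. Any set of shares containing at most two shares of each bit is uniform and independent of $w$. Hence eight or fewer such shares form a good set. So do four or fewer such shares together with one digit of $w$, since the literals of $w$ have probabilities in $\frac{1}{2m_0}\Z$. Every set of at most two coordinates is good. For two digits of $\bi$, or of $\bj$, this follows from the form of $m$; for one digit of each, we also use that $F$ is balanced.

We also fix three permutations $\pi$ of $\Omega$. The first is the identity. The shares of $(s,u)$ and those of $(s',u')$ have the same joint law, so some permutation maps each literal of the former onto the corresponding literal of the latter; this is the second. The third does the same for $(s,u,c)$ and $(s,u,c')$.

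\medskip
\noindent\emph{Step 2: the configuration.}
Sizes are measured in units of $d$. We work in the orthogonal sum
$$
	E = R_0 \oplus \dots \oplus R_{m-1} \oplus (\R^\Omega \otimes \R^{39}), \qquad \|R_i\| = 1 - h/m,
$$
which has size $m + 38h$. For an event $X$ and $v \in \R^{39}$, write $[X,v] := \R^X \otimes v$, which has size $h \Pr(X)$ if $v \ne 0$. Write $[v] := [\Omega,v]$, and $[Y] := \R^\Omega \otimes Y$ for a subspace $Y$. Let $\alpha, p, z \in \R^{39}$ be orthonormal, and put
$$
	q = \alpha + p, \qquad \beta = \alpha - p, \qquad P = [p], \qquad Q = [q], \qquad Z = [z].
$$
For each of our permutations $\pi$, let $\Delta_\pi$ be spanned by the vectors $e_\omega \otimes p + e_{\pi(\omega)} \otimes z$, $\omega \in \Omega$, where $(e_\omega)$ is the standard basis of $\R^\Omega$.

As a bipartite graph, $F$ is regular, so it has a perfect matching $\{(\sigma(j), j) : j \in [m]\}$. The first $2m$ members of $M$ are
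$$
	a_i = R_i \oplus [\bi = i, \alpha], \qquad b_j = R_{\sigma(j)} \oplus [\bj = j, \beta] \qquad (i,j \in [m]).
$$
They form two frames $A$ and $B$, and $a_i \perp b_j$ whenever $(i,j) \notin F$. The orthogonal complements of $\spn{A}$ and $\spn{B}$ are $E_A = [\alpha^\perp]$ and $E_B = [\beta^\perp]$. Note that $P \subseteq E_A$, $Q \subseteq E_B$, and $\spn{A} \oplus P = \spn{B} \oplus Q$.

Let $U$ be a subspace of $E_A$ or $E_B$ of integer size. To \BF{install} $U$ is to add to $M$ a frame spanning $U$ and a frame spanning $E_A \ominus U$, or $E_B \ominus U$ if $U \not\subseteq E_A$. This adds $38h$ members. We denote each of these frames by the same symbol as its span. We install the following subspaces:
\begin{itemize}
	\item $[X,p]$, for every event $X$ determined by a good set of coordinates;
	\item $[X,q]$ and $[X,z]$, for every literal $X$ and for $X = \Omega$;
	\item $[z+p]$, $[z+q]$, $[z+2p]$, $P \oplus Z$ and $Q \oplus Z$;
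	\item $\Delta_\pi$ and $[X,p] + \Delta_\pi$, for our three permutations $\pi$ and every literal $X$;
	\item the $O(1)$ auxiliary subspaces named in the proof of Claim \ref{claim:angle}.
\end{itemize}
There are $O(L^8)$ installations, so $|M| = 2m + O(\log^{10} m)$. Let
$$
	S := A \cup (E_A \ominus P) \cup [o^1 = 0, p] \cup [o^2 = 0, p] \cup [o^3 = 0, p].
$$
The orthogonal complement of $\spn{S}$ is $[o^1 = o^2 = o^3 = 1, p]$. Its size is $h \theta_0 / (4N)$, as stated in the lemma.

\medskip
\noindent\emph{Step 3: the measure defined by an admissible function.}
Fix an admissible $r$. The frame $A \cup P \cup (E_A \ominus P)$ spans $E$, so $\delta \ge 0$. We write $x \lesssim y$ if $x \le y + m^{O(1)} \delta$ with an absolute implied constant, and $x \approx y$ if $x \lesssim y \lesssim x$. The argument below has a bounded number of stages, and each stage adds up $m^{O(1)}$ relations from earlier stages. Hence one constant $c_0$ serves throughout.

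We write $X \to Y$ if $r(Y \mid X) \approx 0$, and $X \leftrightarrow Y$ if also $Y \to X$. By submodularity, $X \to Y$ implies $r(XYT) \approx r(XT)$ for every $T$. In particular, $\to$ is transitive and compatible with unions.

Call a subspace $W$ \BF{closed} if $E \ominus W$ is spanned by a frame of $M$. Every installed subspace $U$ is closed. So is $\spn{A'} \oplus U$ for any $A' \subseteq A$ if $U \subseteq E_A$, and so is $\spn{B'} \oplus U$ for any $B' \subseteq B$ if $U \not\subseteq E_A$. By \eqref{eq:frame}, the members contained in a closed subspace $W$ form a set on which $r$ is at most $\|W\| + \delta$. We obtain the following rule, which we use constantly:
\begin{equation} \label{eq:rule}
	\text{if $W$ is closed, $\spn{XY} \subseteq W$ and $r(X) \gtrsim \|W\|$, then $X \to Y$.}
\end{equation}
The last hypothesis holds whenever $X$ is a frame spanning $W$.

Equation \eqref{eq:frame} only makes orthogonal subspaces independent. The first two claims do the same for some pairs which are not orthogonal.

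\begin{claim} \label{claim:angle}
We have $r(UU') \approx 2h$ for each of the pairs $(U,U') = (P, \Delta_\pi)$, $(Z, \Delta_\pi)$, $([z+p], [z+2p])$ and $(Q, [z+q])$.
\end{claim}

\begin{proof}
In each case, an isometry from $E_A$ or $E_B$ onto $\R^\Omega \otimes \R^{38}$ takes the pair to $([v], [v+e])$, where $|v| = 1$, $e \perp v$, and $|e|$ is respectively $1$, $1$, $1/3$ and $1/\sqrt{2}$. For $\Delta_\pi$, first undo $\pi$ on $Z$. We work in these coordinates.

Let $Y = \{v,e\}^\perp$, of dimension $36$. Choose unit vectors $x_1, \dots, x_{37} \in Y$ with pairwise inner products $-1/36$. As $6|e| \ge 2$, there is $\gamma > 0$ with $\gamma + 1/\gamma = 6|e|$. Put
$$
	g_i = v + \gamma x_i, \qquad g'_i = v + e - x_i/\gamma, \qquad f_i = g'_i - g_i = e - 6|e| x_i.
$$
Then $g_i \perp g'_i$, and the nonzero vectors $v, f_1, \dots, f_{37}$ are pairwise orthogonal. The auxiliary subspaces are $[Y]$, $[v] \oplus [Y]$, $[v+e] \oplus [Y]$, and all of $[g_i]$, $[g'_i]$, $[g_i] \oplus [g'_i]$, $[f_i]$. By \eqref{eq:rule},
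$$
	[v][Y] \to [g_i], \qquad [v+e][Y] \to [g'_i], \qquad [g_i][g'_i] \to [f_i].
$$
Thus $r(UU') + 36h \ge r(UU'[Y]) \gtrsim r([v][f_1] \cdots [f_{37}]) = 38h$. The reverse inequality follows from subadditivity.
\end{proof}

\begin{claim} \label{claim:PQ}
We have $AQ \to P$ and $r(PQ) \approx 2h$.
\end{claim}

\begin{proof}
Let $U = [z+p]$, $U' = [z+q]$ and $U'' = [z+2p]$. Since $q = p + \alpha$ and $2p = q - \beta$, rule \eqref{eq:rule} gives $AU \to U'$ and $BU' \to U''$. As $U = \Delta_{\mathrm{id}}$, Claim \ref{claim:angle} and \eqref{eq:rule} also give $QU' \to Z$ and $ZU \to P$. Hence $AQU \to APZ$, and $APZ$ is a frame with $m + 2h$ members. It follows that $r(AQ) \gtrsim m + h$. Applying \eqref{eq:rule} to $\spn{A} \oplus P$, we get $AQ \to P$.

Next, $I(U';U'' \mid U) \lesssim I(A;U'' \mid U) = 0$ by \eqref{eq:frame}, and $I(U;U'') \approx 0$ by Claim \ref{claim:angle}. The chain rule gives $I(U';U'') \approx 0$. Similarly, $I(U'';QZ \mid U') \lesssim I(B;QZ \mid U') = 0$, and therefore $I(U'';QZ) \approx 0$. Since $PZ \to U''$, we obtain $r(PQZ) \gtrsim r(U''QZ) \approx 3h$, whence $r(PQ) \approx 2h$.
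\end{proof}

Let $C \subseteq \{0,1\}^L$ be a subcube. Let $Y_C$ be the union of the frames $[\xi_t \ne b, p]$ over the conditions $\xi_t = b$ which define $C$. Since $P \to Y_C$, we have $r(P \mid Y_C) \approx h - r(Y_C)$. Define a non-negative measure $\mu$ on $\{0,1\}^L$ by
$$
	\mu(\{x\}) := r(P \mid Y_{\{x\}})/h.
$$

\begin{claim} \label{claim:measure}
For every subcube $C$, we have $h\mu(C) \approx r(P \mid Y_C)$. In particular, the total mass of $\mu$ is $\approx 1$.
\end{claim}

\begin{proof}
Let $t$ be a coordinate not fixed by $C$, which splits $C$ into two halves $C^0$ and $C^1$. Put $X^b = [\xi_t = b, p]$. Pairs of coordinates are good, so each subspace making up $Y_C$ is the orthogonal sum of an installed subspace of $X^0$ and one of $X^1$. Let $Y^b$ be the union of the frames of these pieces inside $X^b$. Then $Y_C \leftrightarrow Y^0Y^1$ and $X^b \to Y^b$, so that $I(Y^0;Y^1) \lesssim I(X^0;X^1) = 0$. By \eqref{eq:frame},
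$$
	r(Y_{C^0}) + r(Y_{C^1}) \approx r(X^1Y^0) + r(X^0Y^1) = h + r(Y^0) + r(Y^1) \approx h + r(Y_C).
$$
Thus $r(P \mid Y_{C^0}) + r(P \mid Y_{C^1}) \approx r(P \mid Y_C)$. Splitting $C$ into points uses fewer than $2^L = m^{O(1)}$ of these relations.
\end{proof}

We now regard $w, s, s', u, u', c, c', o$ as functions on $\{0,1\}^L$, each shared bit being the sum of its three shares modulo $2$.

\begin{claim} \label{claim:local}
If $C$ fixes exactly a good set of coordinates, then $\mu(C) \approx \Pr(\xi \in C)$. Moreover, the set of points which violate a local rule has measure $\approx 0$.
\end{claim}

\begin{proof}
Consider the other subcubes $D$ which fix the same coordinates as $C$. Each $[\xi \in D, p]$ is installed and lies in one of the subspaces making up $Y_C$. Together they form a frame spanning $[\xi \notin C, p]$, which contains $\spn{Y_C}$. Hence
\begin{equation} \label{eq:good}
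	Y_C \leftrightarrow [\xi \notin C, p],
\end{equation}
and the first assertion follows from Claim \ref{claim:measure}.

Now let $C$ fix exactly the coordinates involved in one local rule, in a way which violates it. Write $C = C' \cap C''$, where $C'$ fixes the first two shares of each shared bit involved, and $C''$ fixes the third shares and the digit of $w$, if any. Both sets of coordinates are good. The rule holds throughout $\Omega$, so the events $\xi \in C'$ and $\xi \in C''$ are disjoint. By \eqref{eq:good} and \eqref{eq:rule},
$$
	Y_C \to [\xi \notin C', p] \qquad \text{and} \qquad Y_C \to [\xi \notin C'', p] \to [\xi \in C', p].
$$
Thus $Y_C \to P$ and $\mu(C) \approx 0$. There are $O(\ell)$ such subcubes.
\end{proof}

\begin{claim} \label{claim:laws}
We have $\mu((s,u) = x) \approx \mu((s',u') = x)$ for all $x \in \Z_N \times \{0,1\}$, and $\mu((s,u,c) = x) \approx \mu((s,u,c') = x)$ for all $x \in \Z_N \times \{0,1\}^2$.
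\end{claim}

\begin{proof}
Let $\pi$ be one of our permutations, and let $\mathcal{X}$ be a set of literals which $\pi$ maps to literals. For $X \in \mathcal{X}$ we have $[X,p] + \Delta_\pi = [\pi X, z] + \Delta_\pi$, an installed subspace of size $h\Pr(X) + h$. By Claim \ref{claim:angle}, $I(P;\Delta_\pi) \approx I(Z;\Delta_\pi) \approx 0$. So $r([X,p]\Delta_\pi)$ and $r([\pi X,z]\Delta_\pi)$ are both $\approx h\Pr(X) + h$, and \eqref{eq:rule} gives $[X,p]\Delta_\pi \leftrightarrow [\pi X,z]\Delta_\pi$. Taking unions and using the same two independence relations, we get
$$
	r\Big( \bigcup_{X \in \mathcal{X}} [X,p] \Big)
	\approx r\Big( \bigcup_{X \in \mathcal{X}} [X,p] \;\Big|\; \Delta_\pi \Big)
	\approx r\Big( \bigcup_{X \in \mathcal{X}} [\pi X,z] \;\Big|\; \Delta_\pi \Big)
	\approx r\Big( \bigcup_{X \in \mathcal{X}} [\pi X,z] \Big).
$$
Applying this once more, with the identity permutation, we may replace $z$ by $p$ in the last term. By Claim \ref{claim:measure}, a subcube fixing the shares of $(s,u)$ therefore has approximately the same measure as the subcube which gives the same values to the shares of $(s',u')$. We sum over all values of the shares which represent $x$. The second relation is proved in the same way.
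\end{proof}

The last claim is the only place where the edges between $A$ and $B$ are used.

\begin{claim} \label{claim:support}
If $(i,j) \in [2^\ell]^2 \setminus F$, then $\mu(w = (i,j)) \approx 0$.
\end{claim}

\begin{proof}
For $i,j \ge m$, we read $a_i$ and $b_j$ as empty sets of members. Write $A_{-i} = A \setminus a_i$ and $B_{-j} = B \setminus b_j$, and for all $i,j \in [2^\ell]$ let
$$
	P_i = \bigcup_t [\bi_t \ne i_t, p], \qquad Q_i = \bigcup_t [\bi_t \ne i_t, q], \qquad P^j = \bigcup_t [\bj_t \ne j_t, p].
$$
By Claim \ref{claim:measure}, we have to show that $P_iP^j \to P$ when $(i,j) \notin F$.

We first prove that, for all $i$ and $j$,
\begin{equation} \label{eq:address}
	I(Q; A_{-i}P \mid Q_i) \approx 0 \qquad \text{and} \qquad I(P; B_{-j}Q \mid P^j) \approx 0.
\end{equation}
Let $X^b = [\bi_t = b, q]$. For any $Y$, submodularity gives $(h - r(YX^0)) + (h - r(YX^1)) \le h - r(Y)$. Starting from $Y = \emptyset$ and going through the digits, we obtain $\sum_i r(Q \mid Q_i) \lesssim h$. On the other hand, let $A_{<i} = \bigcup_{i' < i} a_{i'}$. By \eqref{eq:frame}, $r(a_i \mid A_{-i}P) = r(a_i \mid A_{<i}P)$, and so
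$$
	\sum_i r(Q \mid A_{-i}P) \ge \sum_i I(Q; a_i \mid A_{-i}P) \ge \sum_i I(Q; a_i \mid A_{<i}P) = I(Q;A \mid P) \approx r(Q \mid P) \approx h.
$$
Here we used $AP \to Q$ and Claim \ref{claim:PQ}. Since $q = \alpha + p$, we have $\spn{Q_i} \subseteq \spn{A_{-i}} \oplus P$, hence $A_{-i}P \to Q_i$. Thus
$$
	I(Q; A_{-i}P \mid Q_i) \approx r(Q \mid Q_i) - r(Q \mid A_{-i}P).
$$
The left-hand sides are non-negative and their sum is $\lesssim 0$, so each of them is $\approx 0$. The second relation in \eqref{eq:address} is proved symmetrically, using $2p = q - \beta$.

We next prove that
\begin{equation} \label{eq:single}
	a_i P Q_i \to Q.
\end{equation}
For $T \subseteq [2^\ell]$, let $A_T = \bigcup_{i' \in T} a_{i'}$ and $\lambda(T) = I(A_T; A \setminus A_T \mid PQ)$. The function $\lambda$ is non-negative and submodular. Let $T_t = \{i' : i'_t = i_t\}$, $X = [\bi_t = i_t, q]$ and $X' = [\bi_t \ne i_t, q]$. Then $Q \leftrightarrow XX'$, $A_{T_t}P \to X$ and $(A \setminus A_{T_t})P \to X'$. Therefore
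$$
	\lambda(T_t) \lesssim I(A_{T_t}X; (A \setminus A_{T_t})X' \mid P) \approx I(A_{T_t}; A \setminus A_{T_t} \mid P) = 0.
$$
As $\{i\} = \bigcap_t T_t$, we get $\lambda(\{i\}) \le \sum_t \lambda(T_t) \approx 0$. Since $Q \to Q_i$, this says that $I(a_i; A_{-i} \mid PQQ_i) \approx 0$. By \eqref{eq:address}, also $I(Q; A_{-i} \mid PQ_i) \approx 0$. The chain rule now gives $I(Q; A_{-i} \mid a_iPQ_i) \approx 0$, so that $r(Q \mid a_iPQ_i) \approx r(Q \mid APQ_i) \approx 0$. This is \eqref{eq:single}.

Finally, suppose that $(i,j) \notin F$. The subspace $a_i$ lies in $\spn{B} \oplus Q$ and is orthogonal to $b_j$, so $B_{-j}Q \to a_iQ_i$. By \eqref{eq:address}, $I(P; a_iQ_iQ \mid P^j) \approx 0$. Together with \eqref{eq:single}, this yields
$$
	r(Q \mid a_iQ_iP^j) = I(P;Q \mid a_iQ_iP^j) + r(Q \mid a_iQ_iP^jP) \approx 0.
$$
Each $[X,q]$ lies in $\spn{A} \oplus [X,p]$, so $AP_i \to Q_i$. Hence $AP_iP^j \to AQ \to P$, by Claim \ref{claim:PQ}. By \eqref{eq:frame}, $r(P \mid P_iP^j) = r(P \mid AP_iP^j) \approx 0$.
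\end{proof}

\noindent\emph{Step 4: solving the constraints.}
By Claims \ref{claim:laws} and \ref{claim:local}, $\mu(s = a+1) \approx \mu(s' = a+1) \approx \mu(s = a)$ for every $a \in \Z_N$. As $N = m^{O(1)}$, it follows that $\mu(s = a) \approx 1/N$. The same claims show that, for every value of $(s,u)$, the two values of $c$ have approximately the same measure. Put $\nu_a = \mu(s = a, u = 1)$. Using Claim \ref{claim:laws}, the local rules and Claim \ref{claim:support}, we obtain
\begin{align*}
	\nu_{a+1} &\approx \mu(s' = a+1, u' = 1) \approx \mu(s = a, u' = 1) \\
	&\lesssim \mu(s = a, u = 1, c = 0) + \mu(s = w = a, c = 1)
	\lesssim \frac{\nu_a}{2} + \frac{\chi(a)}{2N}.
\end{align*}
By \eqref{eq:theta}, the quantity $\eta = \max_a (\nu_a - \theta_a/N)$ satisfies $\eta \lesssim \eta/2$, hence $\eta \lesssim 0$. The last local rule gives $\mu(o = 1) \lesssim \nu_0 \lesssim \theta_0/N$.

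By Claim \ref{claim:local}, each value of each pair of shares of $o$ has measure $\approx 1/4$. So two values of $(o^1,o^2,o^3)$ which differ in one place have total measure $\approx 1/4$, and the four values of odd weight have approximately equal measures. For $C = \{o^1 = o^2 = o^3 = 1\}$, we deduce that $\mu(C) \lesssim \theta_0/(4N)$. By \eqref{eq:frame} and Claim \ref{claim:measure},
$$
	r(S) = m + 37h + r(Y_C) \approx m + 38h - h\mu(C) \gtrsim \|M\| - \frac{h\theta_0}{4N} = \|S\|. \qedhere
$$
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:main}]
Let $k$ be large and $x = k - \sqrt{k}$. Let $\ell_0$ be the least integer with $\ell_0 2^{\ell_0} \ge x$, and let $m_0 = \lfloor x/2^{\ell_0} \rfloor$ and $m = m_0 2^{\ell_0}$. Then $1 \le m_0 \le \ell_0$, $m \le x$ and $m = (1 - o(1))k$. Put $t = \lceil \log_2(m^{c_0} + 1) \rceil$.

By Lemmas \ref{lem:table} and \ref{lem:exact}, every balanced $F$ gives a graph whose entropy is attained by a linear system, is equal to $m + O(\log^{10} m) < k$, and has fractional part
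$$
	\frac{h}{2^{t+2} N (2^N - 1)} \sum_{a \in F} 2^a.
$$
The factor in front of the sum depends only on $m$, so these fractional parts are distinct rational numbers. Adding disjoint edges moves each entropy into $[k-1,k)$ without changing its fractional part, and the entropy is still attained by a linear system. By Lemma \ref{lem:balanced}, we obtain $2^{m^2 - O(m \log m)} = 2^{(1-o(1))k^2}$ values.
\end{proof}

Theorem \ref{th:main} concerns undirected graphs only, and it does not address the question in \cite{Gad18} on the entropies of digraphs. It also leaves the second-order term open. Our upper bound uses the regularity lemma, and therefore gives very little control over that term.

\begin{question}
Is $\log_2 |\cH \cap [0,k]| = k^2 + O(k^{2-\epsilon})$ for some $\epsilon > 0$?
\end{question}

\end{document}
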